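\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{d_{\rm KL}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\mN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf A Dimension-Free Max-of-Potentials Theorem for Optimal Transport onto Mixtures of Strongly Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent approach to Bayesian sampling learns the optimal transport map from a standard Gaussian to the posterior, modeling its potential as a maximum of a few smooth convex functions. We justify this model for every mixture of $K$ $\alpha$-strongly log-concave densities. Outside a set of Gaussian probability $\eps$, the optimal potential is exactly a maximum of $K$ convex functions whose gradients have Lipschitz constant $O(\alpha^{-1/2}K\eps^{-1}\log(5/\eps))$. The resulting sampler has Kullback--Leibler error $O(\eps\log(5K/\eps))$. Neither bound involves the dimension, the weights or the locations of the modes. Widely separated mixtures on the line show that $(1-\eps)K$ pieces are needed, and that the Lipschitz constant is optimal up to a factor of order $\log^{3/2}(1/\eps)$. The same method gives a weak-type version of Caffarelli's contraction theorem for an arbitrary target $\pi$. For any $\alpha$-strongly log-concave $\nu$ and any $t>0$, the optimal map agrees with a $(1+t)/\sqrt\alpha$-Lipschitz gradient map outside a set of probability at most $3(1+2/t)\TV(\pi,\nu)$, and at most $3(\kappa+\sqrt{\kappa/2})/t$, where $\kappa=\KL(\pi\|\nu)$. The results concern structure and approximation; we do not analyze training algorithms.
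\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian computation requires draws from a posterior $\pi$ on $\R^p$ whose density is known only up to a constant. A transport sampler \cite{EM12} produces them by applying a learned map $T$ to draws from the reference distribution $\mu=\mN(0,I_p)$. Li, Han, Wang and Yang \cite{LHWY} propose to learn the optimal transport (OT) map $T^*=\nabla u^*$, which is unique and provides center-outward ranks and credible regions \cite{Hallin21}. To handle several modes, they solve
\begin{equation}\label{eq:objective}
\min_u\ \KL\big((\nabla u)_\#\mu\,\|\,\pi\big)\qquad\text{over}\qquad u=\max_{1\le k\le L}\varphi_k,
\end{equation}
where the local potentials $\varphi_k$ are smooth and convex. They leave the theory of this max-of-potentials construction as an open problem.

Two questions come first: how many local potentials are needed, and how smooth can they be? Any convex function is a limit of maxima of affine functions, but that approximation can require a number of pieces exponential in $p$. The motivation given in \cite{LHWY} is a theorem of Kitagawa and McCann \cite{KM19}, which writes $u^*$ as a finite maximum when the support of $\pi$ is split by hyperplanes. That theorem does not apply to a Gaussian mixture, whose support is $\R^p$, and it gives no dimension-free bound on the curvature of the pieces.

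The basic dimension-free estimate is Caffarelli's contraction theorem \cite{Caf00}: if $\pi$ is $\alpha$-strongly log-concave, then $T^*$ is $\alpha^{-1/2}$-Lipschitz. There are extensions to compactly supported perturbations \cite{CFJ17}, to Lipschitz perturbations of the log-density \cite{Gw26a}, and to semi-log-concave targets with bounded convex support \cite{Gw26b}; see \cite{FMS24} for non-optimal maps. All of these are global estimates, and a global estimate must deteriorate as modes separate. For $\pi=\frac12\mN(-R/2,1)+\frac12\mN(R/2,1)$, one has $(T^*)'(0)=e^{R^2/8}$. The same obstruction affects any Lipschitz generator \cite{Salmona22}.

We show that this difficulty is confined to the switching between pieces and to a set of small probability. Our contributions are as follows.

First, let $\pi$ be a mixture of $K$ $\alpha$-strongly log-concave densities. Theorem~\ref{thm:max} shows that, with probability at least $1-\eps$ under $\mu$, the potential $u^*$ \emph{equals} a maximum of $K$ convex functions whose gradients have Lipschitz constant
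\[
\alpha^{-1/2}\Big(1+\frac{2K}{\eps}\log\frac5\eps\Big).
\]
The components may overlap or lie arbitrarily far apart, and they need not be smooth. The theorem also bounds the optimal value of \eqref{eq:objective} and tolerates departures of $\pi$ from the mixture.

Second, Theorem~\ref{thm:weak} extends Caffarelli's theorem to an arbitrary target in a weak-type form. The exceptional probability is controlled by the total variation distance or the relative entropy from $\pi$ to any strongly log-concave density. It vanishes when $\pi$ is that density. For example, if $\pi$ is within total variation $\eps$ of a $1$-strongly log-concave density, then $T^*$ is $2$-Lipschitz on a set of probability at least $1-9\eps$, in every dimension.

Third, we give examples showing that Theorem~\ref{thm:max} has the right dependence on $K$ and, up to logarithms, on $\eps$, and that Theorem~\ref{thm:weak} is sharp up to a constant factor.

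Regularity outside a small set is a classical theme. It includes the $W^{2,\eps}$ estimates for elliptic equations \cite{Lin86,CC95}, the $W^{2,1}$ estimate for the Monge--Amp\`ere equation \cite{DPF13}, and the Lusin property of convex functions \cite{AH21}. These results do not supply constants independent of the dimension. Lusin approximation in Gaussian spaces \cite{ABT18} concerns Sobolev functions, whereas $T^*$ may be discontinuous here. To our knowledge, Theorems~\ref{thm:max} and~\ref{thm:weak} are the first dimension-free results of this kind for OT maps. The sources of the ingredients of the proof are given in Section~\ref{sec:decomp}.

Section~\ref{sec:background} collects the background, and Section~\ref{sec:main} states the theorems and the decomposition behind them. Section~\ref{sec:applications} gives consequences for Bayesian inference, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

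\medskip\noindent{\bf Notation.}
A measure and its density share one symbol. We write $T_\#\mu$ for the pushforward, $\mu|_S$ for the unnormalized restriction, $\TV(\pi,\nu)=\sup_B|\pi(B)-\nu(B)|$, and $\log_+=\max(\log,0)$. Potentials are finite convex functions on $\R^p$. The convex conjugate of $u$ is $u^\dagger$, and $\nabla^2u$ is its Alexandrov Hessian, which exists almost everywhere. A function $f$ is $\Lambda$-semiconcave if $f-\Lambda|\cdot|^2/2$ is concave. A probability density $\nu=e^{-V}$ is $\alpha$-strongly log-concave, for $\alpha>0$, if $V-\alpha|\cdot|^2/2$ is convex; $V$ may take the value $+\infty$. The support function of a set $C$ is $h_C(x)=\sup_{y\in C}\ip{x,y}$.

\section{Max-of-Potentials Classes and Optimal Transport Theory}\label{sec:background}

Let $\cS_\Lambda$ be the class of convex functions on $\R^p$ with $\Lambda$-Lipschitz gradient. Equivalently, these are the convex $\Lambda$-semiconcave functions. We study the class
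\[
\cU_{L,\Lambda}=\Big\{\max_{1\le k\le L}\varphi_k:\ \varphi_1,\dots,\varphi_L\in\cS_\Lambda\Big\}.
\]
The following published results will be used.

\begin{lemma}[OT maps from the Gaussian]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item For every probability measure $\pi$ on $\R^p$ there is a potential $u^*$ with $(\nabla u^*)_\#\mu=\pi$, and $T^*=\nabla u^*$ is unique almost everywhere. If $\pi$ has a finite second moment, $T^*$ minimizes the quadratic transport cost.
\item If $\pi$ is $\alpha$-strongly log-concave, then $u^*\in\cS_{1/\sqrt\alpha}$.
\item Let $u$ be a potential. Then $\int g(\nabla u)\det\nabla^2u\dd x\le\int g\dd y$ for all Borel $g\ge0$. If $S$ is Borel and $(\nabla u)_\#(\mu|_S)$ has a density $\rho$, then $\rho(\nabla u)\det\nabla^2u=\mu$ almost everywhere on $S$.
\end{enumerate}
\end{lemma}

Item 1 is due to Brenier \cite{Bre91} and McCann \cite{McC95}. Item 2 is Caffarelli's theorem \cite{Caf00}; see also \cite{FGP20}. Item 3 is McCann's change of variables theorem \cite[Section 4]{McC97}. We also use that two convex functions which agree on a set have the same gradient and Hessian almost everywhere on it, as one sees by comparing Taylor expansions at points of density.

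Given a density $\nu$, define the weighted Jacobian of a potential $u$ by
\[
J^\nu_u=\frac{\nu(\nabla u)\det\nabla^2u}{\mu}.
\]
By item 3, for $c>0$ and Borel $S$,
\begin{equation}\label{eq:equiv}
(\nabla u)_\#(\mu|_S)\le\nu/c\qquad\Longleftrightarrow\qquad J^\nu_u\ge c\ \text{ a.e.\ on }S.
\end{equation}

\section{Piecewise Smoothness of Optimal Transport Maps}\label{sec:main}

\subsection{Targets with several modes}

\begin{theorem}[Max-of-potentials theorem]\label{thm:max}
Let $\bar\nu=\sum_{k=1}^Kw_k\nu_k$ be a mixture of $\alpha$-strongly log-concave densities on $\R^p$. Let $\pi$ be any probability measure, with optimal potential $u^*$. For $H\ge0$ and $\eps\in(0,1)$, put
\begin{equation}\label{eq:Lambda}
\tau=\sup_B\big\{\pi(B)-e^H\bar\nu(B)\big\},\qquad
\Lambda=\frac1{\sqrt\alpha}\Big\{1+\frac{2K}{\eps}\Big(H+\log\frac5\eps\Big)\Big\}.
\end{equation}
There exists $\wh u\in\cU_{K,\Lambda}$ such that the following hold, with $\wh\pi=(\nabla\wh u)_\#\mu$.
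\begin{enumerate}
\item $\mu\{\wh u\ne u^*\}\le\eps+\tau$. In particular, $\mu\{\nabla\wh u\ne T^*\}\le\eps+\tau$ and $\TV(\wh\pi,\pi)\le\eps+\tau$.
\item If $e^{-H}\bar\nu\le\pi\le e^H\bar\nu$, then $\tau=0$ and
\[
\KL(\wh\pi\,\|\,\pi)\le\eps\Big(5+3H+\log\frac K{\eps^2}\Big).
\]
\end{enumerate}
\end{theorem}

For $\pi=\bar\nu$, take $H=0$. For general $\pi$, the choice $H=0$ gives $\tau=\TV(\pi,\bar\nu)$. Also $\int\log_+(\dd\pi/\dd\bar\nu)\dd\pi\le\KL(\pi\|\bar\nu)+1$, so Markov's inequality gives $\tau\le\{\KL(\pi\|\bar\nu)+1\}/H$ for $H>0$. Thus item 1 also covers targets that have holes or rough densities.

\subsection{A weak-type contraction theorem}

With one piece we obtain a sharper estimate. Given $\pi$ and $\nu$, let $r$ be the density of the absolutely continuous part of $\pi$ with respect to $\nu$. Set $r=\infty$ on a $\nu$-null set that carries the singular part. For $t>0$, define
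\[
I_t(\pi\|\nu)=\int\min\{\log_+r,\ 1+t\}\dd\pi .
\]

\begin{theorem}[Caffarelli's theorem for arbitrary targets]\label{thm:weak}
Let $\pi$ be any probability measure on $\R^p$, with optimal potential $u^*$, and let $\nu$ be $\alpha$-strongly log-concave. For every $t>0$ there is $\varphi\in\cS_{(1+t)/\sqrt\alpha}$ such that
\begin{equation}\label{eq:weak}
\mu\{\nabla\varphi\ne T^*\}\le\mu\{\varphi\ne u^*\}\le\frac{3\,I_t(\pi\|\nu)}{t}.
\end{equation}
Moreover, with $\kappa=\KL(\pi\|\nu)$,
\begin{equation}\label{eq:It}
I_t(\pi\|\nu)\le\min\big\{(2+t)\TV(\pi,\nu),\ \kappa+\sqrt{\kappa/2}\big\}.
\end{equation}
\end{theorem}

\begin{remark}[Bounded perturbations]
If $\pi\le e^H\nu$, then $I_t\le H$. So $T^*$ is Lipschitz with constant $(1+3H/\eps)/\sqrt\alpha$ on a set of probability at least $1-\eps$. Consequently, $\pi$ is within total variation $\eps$ of a measure satisfying a log-Sobolev inequality with $(1+3H/\eps)^2/\alpha$ times the constant of $\mu$. The Holley--Stroock bound \cite{HS87} applies to $\pi$ itself, but needs a two-sided bound on the density ratio and is exponential in $H$.
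\end{remark}

\subsection{A decomposition of convex functions}\label{sec:decomp}

Both theorems follow from one statement about an arbitrary convex function $u$. It says that $u$ agrees with a smooth convex function except on two sets. One is small under $\mu$. The other consists of the points whose gradient lies in a set that is small under $\nu$. The construction has three steps.

The first step lowers $u$ to a function whose weighted Jacobian is at least $\delta$ almost everywhere.

\begin{lemma}[Obstacle problem]\label{lem:obstacle}
Let $\nu$ be a density with compact convex support $C$, let $u$ be a potential with $u^\dagger$ finite on $\R^p$, and let $\delta\in(0,1)$. There are a potential $\psi\le u$ and a Borel set $B\supset\R^p\setminus C$ such that
\[
(\nabla\psi)_\#\mu\le\nu/\delta,\qquad \nu(B)\le\delta\,\mu\{\nabla u\in B\},
\]
and $\psi(x)=u(x)$ whenever $\nabla u(x)$ exists and lies outside $B$.
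\end{lemma}

The second step shows that such a function is touched from above by paraboloids at most points.

\begin{lemma}[Contact set]\label{lem:contact}
Let $\nu$ be $\alpha$-strongly log-concave with compact support, and let $\psi$ be a potential with $(\nabla\psi)_\#\mu\le\nu/\delta$ for some $\delta>0$. Let $t>0$ and $\Lambda=(1+t)/\sqrt\alpha$. There is a closed set $G$ with
\[
\int_G(J^\nu_\psi)^{-1/t}\dd\mu\ge1
\]
such that, for each $x\in G$, some $y\in\R^p$ satisfies
\begin{equation}\label{eq:touch}
\psi(x+h)\le\psi(x)+\ip{y,h}+\tfrac\Lambda2|h|^2\qquad\text{for all }h\in\R^p .
\end{equation}
\end{lemma}

The third step smooths the function off the contact set and keeps the density bound.

\begin{lemma}[Smoothing]\label{lem:smooth}
In the setting of Lemma~\ref{lem:contact}, there is $\varphi\in\cS_\Lambda$ with $\varphi=\psi$ on $G$ and $(\nabla\varphi)_\#\mu\le\nu/\delta$.
\end{lemma}

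A truncation argument combines the three steps.

\begin{proposition}[Decomposition]\label{prop:decomp}
Let $\nu$ be $\alpha$-strongly log-concave and let $u$ be any potential. Let $\delta,\eta\in(0,1)$, $t>0$ and $\Lambda=(1+t)/\sqrt\alpha$. There are $\varphi\in\cS_\Lambda$ and Borel sets $A,B\subset\R^p$ with the following properties, where $D$ is the set of points at which $\nabla u$ does not exist or belongs to $B$.
\begin{enumerate}
\item[(a)] $\varphi\le u$ outside $A$, and $\varphi=u$ outside $A\cup D$.
\item[(b)] $\nu(B)\le\delta\mu(D)+\eta$.
\item[(c)] $\displaystyle\delta^{-1/t}\mu(D\setminus A)+\int_{(A\cup D)^c}\max\{\delta,J^\nu_u\}^{-1/t}\dd\mu\ge1-\eta$.
\item[(d)] $(\nabla\varphi)_\#\mu\le2\nu/\delta$.
\end{enumerate}
In particular, $\nu(B)\le\delta+\eta$ and $\mu(A)\le t^{-1}\log(1/\delta)+\eta$.
\end{proposition}

The inequality $\varphi\le u$ in (a) is what allows the pieces for different components to be combined by a maximum.

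Lemma~\ref{lem:obstacle} solves a partial transport problem, as in \cite{CM10}. It acts as a nonlinear Calder\'on--Zygmund decomposition. Linear obstacle problems have been used in this role to prove dimension-free weak-type bounds for Gaussian Riesz transforms \cite{GM26,CCLZ26}. Lemma~\ref{lem:contact} combines the Alexandrov--Bakelman--Pucci contact argument \cite{CC95} with the Jacobian inequality from the transport proof of the Pr\'ekopa--Leindler inequality \cite{McC97}. The dimension disappears because we slide a multiple of the optimal potential for $\nu$ rather than a paraboloid. Lemma~\ref{lem:smooth} adapts the principle that convex envelopes preserve one-sided differential inequalities \cite{ALL97}.

\section{Applications in Bayesian Inference}\label{sec:applications}

\subsection{The training objective and center-outward ranks}

For a potential $u$ with $(\nabla u)_\#\mu$ absolutely continuous, the center-outward rank of a parameter value $\theta$ is $\nabla u^\dagger(\theta)$. The Bayesian $p$-value of \cite{LHWY} is
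\[
P_u(\theta)=\mu\{x:|x|\ge|\nabla u^\dagger(\theta)|\}.
\]

\begin{corollary}\label{cor:ranks}
In Theorem~\ref{thm:max}, suppose that $e^{-H}\bar\nu\le\pi\le e^H\bar\nu$. Let $L\ge K$, and let $u$ minimize \eqref{eq:objective} over $\cU_{L,\Lambda}$ to within $\zeta\ge0$. Put $\rho=(\nabla u)_\#\mu$ and $\Delta=\zeta+\eps\{5+3H+\log(K/\eps^2)\}$. Then $\KL(\rho\|\pi)\le\Delta$ and
\[
\int(P_u-P_{u^*})^2\dd\rho\le\int|\nabla u^\dagger-\nabla(u^*)^\dagger|^2\dd\rho\le2\Delta .
\]
\end{corollary}

The passage from relative entropy to ranks is an inequality of Kolesnikov \cite{Kol13}. The new input is that $\Delta$ can be made small with $K$ pieces whose smoothness is independent of the dimension and of the separation of the modes.

\subsection{Approximately Gaussian and Gaussian mixture posteriors}

Suppose a posterior $\pi_n$ satisfies $\TV\big(\pi_n,\mN(\wh\theta_n,\Sigma/n)\big)\le\eps_n$ with $\eps_n\in(0,1]$, as in the Bernstein--von Mises theorem. Apply Theorem~\ref{thm:weak} with $t=\sqrt{\eps_n}$. Outside a set of probability $9\sqrt{\eps_n}$, the OT map has Lipschitz constant at most $(1+\sqrt{\eps_n})(\|\Sigma\|_{\rm op}/n)^{1/2}$. This is the constant of the affine map to the Gaussian approximation, up to the factor $1+\sqrt{\eps_n}$. No derivative of the likelihood enters.

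Suppose instead that $\pi_n$ is within total variation $\eps_n$ of $\sum_{k\le K}w_k\mN(\wh\theta_{n,k},\Sigma_k/n)$, with $\|\Sigma_k\|_{\rm op}\le\sigma^2$. Theorem~\ref{thm:max} then represents $u^*$, outside a set of probability $\eps+\eps_n$, by $K$ pieces with
\[
\Lambda=\frac\sigma{\sqrt n}\Big(1+\frac{2K}\eps\log\frac5\eps\Big).
\]
Each local map therefore operates on the parametric scale $n^{-1/2}$, even when the modes remain a fixed distance apart.

\subsection{The prior as reference distribution}

Let the prior be $\mu$, and let $\kappa=\KL(\pi_n\|\mu)$ be the information gain. Theorem~\ref{thm:weak} with $\nu=\mu$ shows that the prior-to-posterior OT map is Lipschitz with constant $1+3(\kappa+\sqrt{\kappa/2})/\eps$ on a set of prior probability at least $1-\eps$. This holds for every likelihood with $\kappa<\infty$.

\section{Lower Bounds}\label{sec:lower}

The first example concerns Theorem~\ref{thm:max}. Its conclusions apply to any sampler in the class, whether or not it approximates $T^*$.

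\begin{proposition}[Number and curvature of the pieces]\label{prop:lowerK}
Let $p=1$, $K\ge2$ and $\pi_R=K^{-1}\sum_{k=1}^K\mN(kR,1)$.
\begin{enumerate}
\item For fixed $L$ and $\Lambda$,
\[
\liminf_{R\to\infty}\ \inf_{u\in\cU_{L,\Lambda}}\TV\big((u')_\#\mu,\pi_R\big)\ge1-L/K .
\]
\item There is a universal $c>0$ with the following property. Let $0<\eps\le1/100$, and let $R$ be large enough in terms of $\eps$. If $u\in\cU_{L,\Lambda}$ for some $L$ and $\TV((u')_\#\mu,\pi_R)\le\eps$, then
\[
\Lambda\ge\frac{cK}{\eps\sqrt{\log(1/\eps)}} .
\]
\end{enumerate}
\end{proposition}

The second example concerns Theorem~\ref{thm:weak}.

\begin{proposition}[Sharpness of the weak-type bound]\label{prop:lowerH}
Fix $H,t>0$. Let $\pi^{(p)}$ be $\mu$ conditioned on $\{y:\min_i|y_i|>a_p\}$, where $a_p$ is chosen so that this set has probability $e^{-H}$. Let $T_p^*$ be its OT map. For any $(1+t)$-Lipschitz maps $S_p:\R^p\to\R^p$,
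\[
\liminf_{p\to\infty}\mu\{S_p\ne T_p^*\}\ge1-e^{-H/(2t)} .
\]
\end{proposition}

If $H\le t$, then $I_t(\pi^{(p)}\|\mu)=H$ and the lower bound is at least $H/(3t)$. Hence the constant $3$ in \eqref{eq:weak} cannot be replaced by any number below $1/3$.

\section{Discussion}\label{sec:discussion}

For mixtures of strongly log-concave densities, one smooth local potential per component reproduces the OT map outside a set of small probability. The dimension and the distances between modes do not affect the required smoothness.

Two parts of the method in \cite{LHWY} are outside our results. We allow every smooth convex local potential, whereas their implementation uses sums of ridge functions. We also do not show that a gradient method reaches the minimum in \eqref{eq:objective}.

A factor of order $\log^{3/2}(1/\eps)$ separates Theorem~\ref{thm:max} from Proposition~\ref{prop:lowerK}. In addition, our example forces linear growth in $K$ by placing the modes on a line. Modes that are spread over many directions, as under label switching, may permit a much smaller Lipschitz constant.

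\begin{thebibliography}{99}\small
\bibitem{ALL97} O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76, 1997.
\bibitem{ABT18} L. Ambrosio, E. Bru\`e and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. \emph{Adv. Math.} 339, 2018.
\bibitem{AH21} D. Azagra and P. Haj{\l}asz. Lusin-type properties of convex functions and convex bodies. \emph{J. Geom. Anal.} 31, 2021.
\bibitem{Bre91} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{Caf00} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CC95} L. A. Caffarelli and X. Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. AMS, 1995.
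\bibitem{CM10} L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.
\bibitem{CCLZ26} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851, 2026.
\bibitem{CFJ17} M. Colombo, A. Figalli and Y. Jhaveri. Lipschitz changes of variables between perturbations of log-concave measures. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 17, 2017.
\bibitem{DPF13} G. De Philippis and A. Figalli. $W^{2,1}$ regularity for solutions of the Monge--Amp\`ere equation. \emph{Invent. Math.} 192, 2013.
\bibitem{EM12} T. A. El Moselhy and Y. M. Marzouk. Bayesian inference with optimal maps. \emph{J. Comput. Phys.} 231, 2012.
\bibitem{FGP20} M. Fathi, N. Gozlan and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59, 2020.
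\bibitem{FMS24} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, 2024.
\bibitem{GM26} C. E. Guti\'errez and J. Manfredi. A direct obstacle proof of a dimension-free weak-type $(1,1)$ bound for the Gaussian Riesz transforms. arXiv:2610.26478, 2026.
\bibitem{Gw26a} M. Gw\'o\'zd\'z. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.
\bibitem{Gw26b} M. Gw\'o\'zd\'z. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.
\bibitem{Hallin21} M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 2021.
\bibitem{HS87} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
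\bibitem{KM19} J. Kitagawa and R. J. McCann. Free discontinuities in optimal transport. \emph{Arch. Ration. Mech. Anal.} 232, 2019.
\bibitem{Kol13} A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. \emph{Theory Probab. Appl.} 57, 2013. arXiv:1007.1103.
\bibitem{LHWY} K. Li, W. Han, Y. Wang and Y. Yang. An optimal transport-based generative model for Bayesian posterior sampling. arXiv:2504.08214, 2025.
\bibitem{Lin86} F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. \emph{Proc. Amer. Math. Soc.} 96, 1986.
\bibitem{McC95} R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 1995.
\bibitem{McC97} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{Salmona22} A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.
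\bibitem{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:obstacle}}

Adjoin an isolated point $o$ to $\R^p$. Consider the probability measure that equals $\delta\mu$ on $\R^p$ and has mass $1-\delta$ at $o$. We transport it to $\nu$ so as to maximize the reward
\[
b(x,y)=\ip{x,y}\quad(x\in\R^p),\qquad b(o,y)=u^\dagger(y),\qquad y\in C.
\]
The reward is continuous, and $|b|$ is bounded by an integrable function of the first variable. Kantorovich duality \cite[Theorem 5.10(iii)]{Vil09} therefore gives a coupling $\sigma$ and functions $f,g$ with values in $(-\infty,\infty]$ such that
\[
f(x)+g(y)\ge b(x,y)\quad\text{everywhere, with equality $\sigma$-a.e.}
\]
Since $o$ is an atom, $f(o)$ is finite, and we normalize $f(o)=0$. Then $g\ge u^\dagger$ on $C$. Define
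\[
\psi(x)=\sup_{y\in C}\{\ip{x,y}-g(y)\},\qquad B=\{\psi^\dagger>u^\dagger\}.
\]
The function $\psi$ is convex, satisfies $\psi\le u$ and $\psi\le f$, and is finite because $g$ is finite somewhere. Thus $\psi^\dagger\ge u^\dagger$, and $\psi^\dagger\le g$ on $C$. Since $\psi\le\psi(0)+h_C$, we have $\psi^\dagger=\infty$ outside $C$. Hence $B\supset\R^p\setminus C$.

For $\sigma$-a.e.\ $(x,y)$ with $x\ne o$,
\[
\ip{x,y}=f(x)+g(y)\ge\psi(x)+\psi^\dagger(y).
\]
So $y\in\partial\psi(x)$, which means $y=\nabla\psi(x)$ almost surely. Therefore
\[
\nu=\delta(\nabla\psi)_\#\mu+\nu_o,\qquad\text{where }\nu_o=\sigma(\{o\}\times\cdot).
\]
This proves $(\nabla\psi)_\#\mu\le\nu/\delta$. We also have $g=u^\dagger$ almost everywhere for $\nu_o$. It follows that $\nu_o(B)=0$, and so $\nu(B)=\delta\mu\{\nabla\psi\in B\}$.

If $y=\nabla u(x)\notin B$, then $\psi(x)\ge\ip{x,y}-\psi^\dagger(y)=\ip{x,y}-u^\dagger(y)=u(x)$, so $\psi(x)=u(x)$. If $y=\nabla\psi(x)\in B$, then $\psi(x)=\ip{x,y}-\psi^\dagger(y)<\ip{x,y}-u^\dagger(y)\le u(x)$. Up to null sets, these two observations give
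\[
\{\nabla\psi\in B\}\subset\{\psi<u\}\subset\{\nabla u\in B\},
\]
which proves the bound on $\nu(B)$. \qed

\subsection{Proof of Lemma~\ref{lem:contact}}

Let $C$ be the support of $\nu$, and let $u_0\in\cS_{1/\sqrt\alpha}$ be the optimal potential from $\mu$ to $\nu$. The function
\[
F=(1+t)u_0-\psi
\]
is $\Lambda$-semiconcave.

\paragraph{Step 1: every interior slope is attained.}
Let $z\in\operatorname{int}C$. Choose $s>0$ so that the closed ball $\bar B(z,2s)$ lies in $C$, and put
\[
C'=\frac{C+t\bar B(z,s)}{1+t}.
\]
This is a compact subset of $\operatorname{int}C$. The domain of $u_0^\dagger$ is convex and has full $\nu$-measure, so it contains $\operatorname{int}C$. Hence $u_0^\dagger$ is bounded on $C'$, and $u_0\ge h_{C'}-c$ for some constant $c$. On the other hand, $\nabla\psi\in C$ almost everywhere, so $\psi\le\psi(0)+h_C$. Since $(1+t)h_{C'}(x)=h_C(x)+t\ip{z,x}+ts|x|$, we obtain
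\[
F(x)-t\ip{z,x}\ge ts|x|-(1+t)c-\psi(0).
\]
The left side therefore attains its minimum at some point $x_z$.

\paragraph{Step 2: the contact set.}
Let $\Gamma$ be the convex envelope of $F$, which is finite by Step 1. It is the infimum of the functions $x\mapsto\sum_i\lambda_iF(x+h_i)$ over finite probability vectors $(\lambda_i)$ and shifts with $\sum_i\lambda_ih_i=0$. Each of these functions is $\Lambda$-semiconcave, so $\Gamma\in\cS_\Lambda$. Set
\[
G=\{F=\Gamma\},\qquad Z=\nabla\Gamma/t .
\]
For $x\in G$ we have $F(x+h)\ge F(x)+\ip{\nabla\Gamma(x),h}$. Together with $u_0\in\cS_{1/\sqrt\alpha}$, this gives \eqref{eq:touch} with $y=(1+t)\nabla u_0(x)-\nabla\Gamma(x)$.

The affine function of slope $tz$ that touches $F$ from below at $x_z$ also lies below $\Gamma$. Thus $x_z\in G$ and $Z(x_z)=z$. So $Z(G)\supset\operatorname{int}C$, and the area formula for the Lipschitz map $Z$ yields
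\begin{equation}\label{eq:area}
1\le\int_G\nu(Z)\det\nabla Z\dd x .
\end{equation}

\paragraph{Step 3: comparison of Jacobians.}
At almost every $x\in G$, the functions $u_0,\psi,\Gamma$ are twice differentiable. As $F-\Gamma$ has a minimum at $x$,
\[
\nabla u_0=\frac{tZ+\nabla\psi}{1+t},\qquad
\nabla^2u_0\succeq\frac{t\nabla Z+\nabla^2\psi}{1+t}.
\]
The density $\nu$ is log-concave, and the determinant is monotone and log-concave on positive semidefinite matrices. By Lemma~\ref{lem:facts}, almost everywhere on $G$,
\[
\mu=\nu(\nabla u_0)\det\nabla^2u_0\ge\big(\nu(Z)\det\nabla Z\big)^{t/(1+t)}\big(\mu J^\nu_\psi\big)^{1/(1+t)} .
\]
By \eqref{eq:equiv}, $J_\psi^\nu\ge\delta>0$ almost everywhere. Hence $\nu(Z)\det\nabla Z\le\mu\,(J^\nu_\psi)^{-1/t}$, and \eqref{eq:area} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

For a finite family $\omega=(\lambda_i,h_i)_i$ with $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\sum_i\lambda_ih_i=0$, put
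\[
\psi_\omega(x)=\sum_i\lambda_i\Big\{\psi(x+h_i)-\frac\Lambda2|h_i|^2\Big\},\qquad\varphi=\sup_\omega\psi_\omega .
\]
The gradient of $\psi$ lies in the compact support of $\nu$, so $\psi$ is Lipschitz and $\varphi$ is finite. As a supremum of convex functions, $\varphi$ is convex. Also, $\Lambda|\cdot|^2/2-\varphi$ is the convex envelope of $\Lambda|\cdot|^2/2-\psi$. Thus $\varphi\in\cS_\Lambda$. Clearly $\varphi\ge\psi$, and \eqref{eq:touch} gives $\varphi=\psi$ on $G$.

It remains to prove the density bound. The $\psi_\omega$ are continuous, so by Lindel\"of's theorem a countable subfamily has the same supremum. Let $\varphi_n$ be the maximum of its first $n$ members. Fix a closed ball $S$. By Dini's theorem, $\eta_n=\sup_S(\varphi-\varphi_n)\to0$.

Fix $n$. For almost every $x\in S$, the following hold:
\begin{itemize}
\item $\varphi_n$ is twice differentiable at $x$, and $\varphi_n(x)=\psi_\omega(x)$ for one of the first $n$ families $\omega=(\lambda_i,h_i)_i$;
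\item $\psi$ is twice differentiable at each $x+h_i$, and $J^\nu_\psi(x+h_i)\ge\delta$.
\end{itemize}
Write $y_i=\nabla\psi(x+h_i)$ and $y=\sum_i\lambda_iy_i$. Since $\psi_\omega$ touches $\varphi_n$ from below at $x$,
\[
\nabla\varphi_n(x)=y,\qquad\nabla^2\varphi_n(x)\succeq\sum_i\lambda_i\nabla^2\psi(x+h_i).
\]
Let $a^2=\sum_i\lambda_i|y_i-y|^2$ and $b^2=\sum_i\lambda_i|h_i|^2$. Strong log-concavity and the form of the Gaussian density give
\[
\nu(y)\ge e^{\alpha a^2/2}\prod_i\nu(y_i)^{\lambda_i},\qquad
\prod_i\mu(x+h_i)^{\lambda_i}=e^{-b^2/2}\mu(x).
\]
Using the log-concavity of the determinant, we conclude that
\begin{equation}\label{eq:Jn}
J^\nu_{\varphi_n}(x)\ge\delta\exp\{(\alpha a^2-b^2)/2\}.
\end{equation}

We now compare $a$ and $b$ using the near-optimality of $\omega$. The family $\omega'=(\lambda_i,h_i')_i$ with $h_i'=(y_i-y)/\Lambda$ is admissible. By the convexity of $\psi$ and $\sum_i\lambda_i(h_i'-h_i)=0$,
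\[
\eta_n\ge\psi_{\omega'}(x)-\psi_\omega(x)
\ge\Lambda\sum_i\lambda_i\Big\{\ip{h_i',h_i'-h_i}-\frac{|h_i'|^2}2+\frac{|h_i|^2}2\Big\}
=\frac\Lambda2\sum_i\lambda_i|h_i'-h_i|^2 .
\]
Hence $b\le a/\Lambda+\sqrt{2\eta_n/\Lambda}$. With $c=(1+1/t)/\Lambda$, this implies
\[
b^2\le(1+t)a^2/\Lambda^2+2c\eta_n\le\alpha a^2+2c\eta_n .
\]
By \eqref{eq:Jn} and \eqref{eq:equiv}, $(\nabla\varphi_n)_\#(\mu|_S)\le e^{c\eta_n}\nu/\delta$.

Pointwise convergence of convex functions gives $\nabla\varphi_n\to\nabla\varphi$ almost everywhere. Testing against bounded continuous nonnegative functions, we obtain $(\nabla\varphi)_\#(\mu|_S)\le\nu/\delta$. Finally, let $S$ increase to $\R^p$. \qed

\subsection{Proof of Proposition~\ref{prop:decomp}}

Let $\tilde\nu$ be $\nu$ conditioned on a closed ball of $\nu$-measure at least $1-\eta/2$. It is $\alpha$-strongly log-concave with compact support $C$. Moreover, $\tilde\nu\le2\nu$ everywhere and $\tilde\nu\ge\nu$ on the ball.

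Choose $R$ so large that the closed set $A_0=\{u\le|\cdot|^2/2-R\}$ satisfies $\mu(A_0)\le\eta\delta^{1/t}/2$. Put $\tilde u=\max\{u,|\cdot|^2/2-R\}$. Then $\tilde u^\dagger\le|\cdot|^2/2+R$ is finite, and $\tilde u=u$ on the open set $A_0^c$.

Apply Lemmas~\ref{lem:obstacle}--\ref{lem:smooth} to $(\tilde u,\tilde\nu)$ to obtain $\psi$, $B$, $G$ and $\varphi$. Set $A=A_0\cup G^c$.

Outside $A$ we have $\varphi=\psi\le\tilde u=u$, with equality outside $D$ by Lemma~\ref{lem:obstacle}. This is (a). Property (b) follows from
\[
\nu(B)\le\tilde\nu(B)+\eta/2\le\delta\mu\{\nabla\tilde u\in B\}+\eta/2\le\delta\mu(D)+\mu(A_0)+\eta/2 .
\]
Property (d) follows from Lemma~\ref{lem:smooth} and $\tilde\nu\le2\nu$.

For (c), recall that $J^{\tilde\nu}_\psi\ge\delta$ almost everywhere. On $(A\cup D)^c$ we have $\psi=u$ and $\nabla u\in C$. So, almost everywhere on this set, $J^{\tilde\nu}_\psi=J^{\tilde\nu}_u\ge J^\nu_u$. Insert these bounds in the integral of Lemma~\ref{lem:contact}. The part of $G$ inside $A_0$ contributes at most $\delta^{-1/t}\mu(A_0)\le\eta$, which proves (c).

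The left side of (c) is at most $\delta^{-1/t}\mu(A^c)$. Hence $\mu(A)\le1-(1-\eta)\delta^{1/t}\le t^{-1}\log(1/\delta)+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

Put
\[
\delta=\frac{\eps e^{-H}}5,\qquad t=\frac{2K}\eps\log\frac1\delta,\qquad\eta=\frac{\eps}{10(K+e^H)}.
\]
Then $(1+t)/\sqrt\alpha$ is the constant $\Lambda$ in \eqref{eq:Lambda}. Let $\mathcal K=\{k:w_k\ge\delta/K\}$. This set is nonempty, and the remaining weights sum to at most $\delta$.

For each $k\in\mathcal K$, apply Proposition~\ref{prop:decomp} to the same function $u^*$ and the density $\nu_k$. This gives $\varphi_k,A_k,B_k$. Define
\[
\wh u=\max_{k\in\mathcal K}\varphi_k\in\cU_{K,\Lambda},\qquad
A=\bigcup_{k\in\mathcal K}A_k,\qquad B=\bigcap_{k\in\mathcal K}B_k .
\]

Suppose that $x\notin A$ and that $T^*(x)$ exists and lies outside $B$. By (a), $\varphi_k(x)\le u^*(x)$ for every $k\in\mathcal K$. Equality holds for any $k$ with $T^*(x)\notin B_k$, and there is at least one such $k$. Hence $\wh u(x)=u^*(x)$.

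We have $\mu(A)\le\eps/2+K\eta$ and $\bar\nu(B)\le2\delta+\eta$. Therefore
\[
\mu\{\wh u\ne u^*\}\le\mu(A)+\pi(B)\le\frac\eps2+K\eta+e^H(2\delta+\eta)+\tau=\eps+\tau .
\]
The gradients agree almost everywhere on $\{\wh u=u^*\}$, which proves item 1.

For item 2, note that at almost every point $\nabla\wh u$ equals one of the $\nabla\varphi_k$. By (d),
\[
\wh\pi\le\frac2\delta\sum_{k\in\mathcal K}\nu_k\le\frac{2K}{\delta^2}\,\bar\nu\le Q\pi,\qquad Q=\frac{50Ke^{3H}}{\eps^2}.
\]
Let $q=\dd\wh\pi/\dd\pi\le Q$. The quantity $q\log q-q+1$ is at most $1-q$ when $q\le1$, and at most $(q-1)\log Q$ when $q\ge1$. Integrating against $\pi$ gives
\[
\KL(\wh\pi\|\pi)\le(1+\log Q)\TV(\wh\pi,\pi)\le\eps(1+\log Q).
\]
Since $1+\log50<5$, item 2 follows. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

Write $I_t=I_t(\pi\|\nu)$. If $I_t=0$, then $\pi\le\nu$, so $\pi=\nu$ and we take $\varphi=u^*$. Assume $I_t>0$, and define
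\[
\ell=\log_+r(T^*),\qquad\ell_t=\min\{\ell,1+t\},\qquad\text{so that}\quad\int\ell_t\dd\mu=I_t .
\]
Lemma~\ref{lem:facts}, applied on $S=\{r(T^*)<\infty\}$, gives $J^\nu_{u^*}=1/r(T^*)$ almost everywhere on $S$. Hence $J^\nu_{u^*}\ge e^{-\ell}$ almost everywhere on $\R^p$.

Apply Proposition~\ref{prop:decomp} to $u^*$ with $\delta=e^{-t}$. Using $e^z\ge\max\{1+z,0\}$, we have
\[
\nu(B)\ge\int_B\frac{\dd\pi}r\ge\int_De^{-\ell}\dd\mu\ge e^{-t}\int_D(1+t-\ell_t)\dd\mu .
\]
Comparison with (b) yields
\begin{equation}\label{eq:CZ}
t\,\mu(D)\le\int_D\ell_t\dd\mu+e^t\eta .
\end{equation}
Next, by the convexity of the exponential on $[0,1]$,
\[
\max\{\delta,J^\nu_{u^*}\}^{-1/t}\le\exp(\min\{1,\ell/t\})\le1+(e-1)\ell_t/t .
\]
Let $E=(A\cup D)^c$, a set on which $\varphi=u^*$. By (c) and \eqref{eq:CZ},
\[
1-\eta\le e\,\mu(D)+\mu(E)+\frac{e-1}t\int_{D^c}\ell_t\dd\mu
\le\mu(E)+\frac{e\,I_t}t+\frac{e^{t+1}\eta}t .
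\]
As $e<3$, a sufficiently small $\eta$ gives \eqref{eq:weak}.

To prove \eqref{eq:It}, use $z\le(1+z)(1-e^{-z})$ for $z\ge0$. With $z=\min\{\log_+r,1+t\}$, it gives
\[
I_t\le(2+t)\int(1-1/r)_+\dd\pi=(2+t)\TV(\pi,\nu).
\]
If $\kappa<\infty$, then Pinsker's inequality gives
\[
I_t\le\kappa+\int_{\{r<1\}}r\log(1/r)\dd\nu\le\kappa+\int(1-r)_+\dd\nu\le\kappa+\sqrt{\kappa/2}.\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:ranks}}

The bound $\KL(\rho\|\pi)\le\Delta$ follows from Theorem~\ref{thm:max}, since $\cU_{K,\Lambda}\subset\cU_{L,\Lambda}$. Thus $\rho$ and $\pi$ both have densities. They also have finite second moments, because $\nabla u$ grows at most linearly and $\pi\le e^H\bar\nu$. Their OT maps to $\mu$ are $\nabla u^\dagger$ and $\nabla(u^*)^\dagger$.

Kolesnikov's inequality \cite[equation (16)]{Kol13} states that, if $R_1$ and $R_2$ are the OT maps from densities $\rho_1$ and $\rho_2$ to $\mu$, then
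\[
\int|R_1-R_2|^2\dd\rho_1\le2\KL(\rho_1\|\rho_2).
\]
This gives the bound for the ranks. For $X\sim\mu$, the density of $|X|$ is at most $1$ in every dimension. Hence $|P_u-P_{u^*}|\le|\nabla u^\dagger-\nabla(u^*)^\dagger|$. \qed

\subsection{Proof of Proposition~\ref{prop:lowerK}}

Let $u=\max_{j\le L}\varphi_j$, $\rho=(u')_\#\mu$ and $X\sim\mN(0,1)$.

\paragraph{Item 1.}
Almost surely, $|u'(X)-\varphi_j'(0)|\le\Lambda|X|$ for some $j$. So $\rho$ gives mass at least $1-\mathbb P(\Lambda|X|>R/8)$ to a union of $L$ intervals of length $R/4$. Each interval comes within distance $R/4$ of at most one center $kR$. The union therefore has $\pi_R$-mass at most $L/K+\mathbb P(|X|>R/4)$. Let $R\to\infty$.

\paragraph{Item 2.}
Take $R\ge2$ with $\mathbb P(|X|>R/2)\le\eps$. Let $U$ be the union of the intervals $[kR,(k+1)R]$ over integers $k\in[K/4,3K/4]$. There are at least $K/3$ such intervals.

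The measure $\pi_R$ puts mass at least $1/8$ on each side of $U$, so $\rho$ puts mass at least $1/10$ on each side. As $u'$ is monotone, $(u')^{-1}(U)\subset[-2,2]$. On this interval the Gaussian density is at least $g_0=\mu(2)$.

Let $Y$ be the range of $u'$ on the differentiability points of $u$, so that $\rho(Y)=1$. These points can be partitioned into $L$ Borel sets, on each of which $u'$ is $\Lambda$-Lipschitz. For Borel $S\subset U$, it follows that
\[
\operatorname{Leb}(S\cap Y)\le\Lambda\operatorname{Leb}\big((u')^{-1}(S)\big)\le\Lambda\rho(S)/g_0 .
\]
Now let $S_0=\{y\in U:\pi_R(y)\le g_0/(2\Lambda)\}$. As measures, $\rho\ge2\pi_R$ on $S_0\cap Y$ and $\rho=0$ on $S_0\setminus Y$. Therefore
\begin{equation}\label{eq:lowmass}
\pi_R(S_0)\le2\TV(\rho,\pi_R)\le2\eps .
\end{equation}

If $y\in U$ is at distance $z$ from the nearest center, then
\[
\pi_R(y)\le\frac2K\,\mu(z)\sum_{i\ge0}e^{-i^2R^2/2}\le\frac{3\mu(z)}K .
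\]
Define $a$ by $\mathbb P(|X|>a)=8\eps$. Suppose that $3\mu(a)/K\le g_0/(2\Lambda)$. Then $S_0$ contains all points of $U$ with $z\ge a$. In each of the intervals forming $U$, these points have mass at least $K^{-1}\mathbb P(a<|X|\le R/2)\ge7\eps/K$. This gives $\pi_R(S_0)\ge7\eps/3$, contradicting \eqref{eq:lowmass}.

Hence $\Lambda>g_0K/(6\mu(a))$. Finally, $1\le a\le\sqrt{2\log(1/\eps)}$, and the Mills ratio bound gives $\mu(a)\le(a+1/a)\mathbb P(X>a)\le8\eps a$. \qed

\subsection{Proof of Proposition~\ref{prop:lowerH}}

Let $X\sim\mN(0,1)$, $a=a_p$ and $m=\mathbb P(|X|\le a)=1-e^{-H/p}$. The target is a product measure, so $T_p^*$ acts on each coordinate by the same odd increasing function $g$. For $x>0$, this function is determined by
\[
\mathbb P(X>g(x))=(1-m)\,\mathbb P(X>x).
\]
Thus $g(0+)=a$ and $g(x)\ge x$. Differentiating gives $g'(x)=(1-m)e^{(g(x)^2-x^2)/2}\ge1-m$. Consequently,
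\[
g(x)>(1+t)x\qquad\text{for }0<x<s:=\frac a{t+m}.
\]

For $x\in\R^p$ with no zero coordinate, let $N(x)$ be the number of coordinates with $|x_i|<s$. Changing the signs of these coordinates produces $2^{N(x)}$ points. Any two distinct such points $x',x''$ satisfy
\[
|T_p^*(x')-T_p^*(x'')|>(1+t)|x'-x''|.
\]
So at most one of them belongs to $\{S_p=T_p^*\}$. Since $\mu$ is invariant under sign changes,
\[
\mu\{S_p=T_p^*\}\le\int2^{-N}\dd\mu=(1-q/2)^p,\qquad q=\mathbb P(|X|<s).
\]
As $p\to\infty$, we have $pm\to H$, $a\to0$ and $q/m\to1/t$. The right side therefore tends to $e^{-H/(2t)}$. \qed

\end{document}
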